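\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{The Price of Filtering Comparison Graphs before Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise evaluation of language models produces one comparison graph per prompt, and Huang, Sun and Yang propose to discard inconsistent graphs before aggregation. In their model, each comparison among $n$ items is independently correct with probability $\frac12+p$. Keeping only graphs without directed triangles lowers the number of retained graphs that majority vote needs from $4\log n/L$ to $2\log n/L$, where $L=\log\frac1{1-4p^2}$. We determine the best constant attainable by any label-invariant filter that accepts with probability at least $\exp(-n^\gamma)$. For $p=n^{-\alpha+o(1)}$ bounded away from $\frac12$, our lower bounds and constructions match for all $(\alpha,\gamma)$ off one critical curve. When $\alpha\le\frac13$, the optimal constant jumps directly from $4$ to $2$ at $\gamma=2-2\alpha$. For weaker judges it also takes intermediate values. The constant $2$ cannot be improved, and the exponent $\gamma$ needed to reach it is $\min\{2,\max\{2-2\alpha,1+\alpha\}\}$, which is always at least $\frac43$. The lower bounds also cover keeping the best graphs of a pool according to any label-invariant score.
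\end{abstract}

\tableofcontents

\section{Introduction}

Large language models (LLMs) are often ranked by asking a judge to compare their responses in pairs~\cite{ZCS23}. The verdicts for one prompt form a directed graph on the models, and such graphs frequently contain cycles~\cite{XRRK25}. Huang, Sun and Yang~\cite{HSY26} suggest generating many graphs from paraphrased prompts and aggregating only those with few short cycles.

They support this proposal with a random graph model. There are $n$ items, each comparison is independently correct with probability $\frac12+p$, and $t$ graphs are combined by edgewise majority. Write $L=\log\frac1{1-4p^2}$. They show that $t\ge(4+\epsilon)\log n/L$ unfiltered graphs suffice for exact recovery, while $t\ge(2+\epsilon)\log n/L$ graphs suffice after conditioning on the absence of directed triangles. Both constants are sharp when $p=n^{-o(1)}$. They acknowledge that many graphs are discarded, argue that extra graphs are cheap to generate, and suggest that softer truncation may trade consistency against sample efficiency.

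The triangle count is only one of many statistics on which a filter could be based. Longer cycles, feedback arc sets, eigenvalues and likelihoods are all available. To find the limit of the approach, one has to optimize over the filter itself:

\emph{Given the fraction of graphs that must be accepted, how far can any filter lower the recovery threshold of majority vote?}

We answer this question for filters that ignore the labels of the items, when $p=n^{-\alpha+o(1)}$ is bounded away from $\frac12$ and the acceptance probability is at least $\exp(-n^\gamma)$. The answer is an explicit constant for every $(\alpha,\gamma)$ off one critical curve.

\subsection{Related Work}

\paragraph{Cycles in comparison graphs.}
The closest work is~\cite{HSY26}. We use its two positive results and its formula for Mallows pair probabilities, and we adapt its argument with disjoint adjacent pairs. Counting triangles to assess a judge goes back to~\cite{KS40}. Recent papers study the fluctuations of this count~\cite{CB26} and its relation to ranking accuracy~\cite{PFFD26}. We know of no earlier result that optimizes a recovery threshold over filters.

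\paragraph{Ranking from noisy data.}
Braverman and Mossel~\cite{BM09} study independent noisy comparisons and the Mallows model~\cite{Mal57}. The displacement estimate in Lemma~\ref{lem:mallows} is of the kind proved there. Logarithmic sample bounds for majority-based rules under Mallows noise appear in~\cite{CPS13}. For a single unfiltered graph, Kunisky, Spielman and Yu~\cite{KSY24} locate the detection threshold at $p\asymp n^{-3/4}$ and the approximate recovery threshold at $p\asymp n^{-1/2}$. In these papers the law of the data is given. Our lower bounds must hold for every law that a filter can produce.

\paragraph{Rejection sampling and entropy.}
The power of selection from a pool is commonly measured by divergences~\cite{BP23,BAB24}, and we truncate likelihood ratios as in~\cite{BP23}. Sequential exposure combined with Pinsker's inequality comes from Marton~\cite{Mar86}. This method gives our first lower bound, which applies only when $\gamma\le2-2\alpha$. Beyond that range we use label symmetry and a small operator norm. The norm condition is analogous to the spectral conditions for spin systems in~\cite{BB19,EKZ22}, although we do not use those results.

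\subsection{Our Contribution}

Under the assumptions above, we prove a lower bound for all label-invariant filters (Theorem~\ref{thm:lower}) and construct filters that attain it (Theorem~\ref{thm:upper}). Table~\ref{tab:phase} describes the optimal constant $\kappa$ in the threshold $\kappa\log n/L$.

\begin{table}[htbp]
\centering
\caption{The optimal constant for $p=n^{-\alpha+o(1)}$ and acceptance probability at least $\exp(-n^\gamma)$.}
\label{tab:phase}
\small
\begin{tabular}{llll}
\toprule
Judge & $\kappa=4$ for & Behavior as $\gamma$ increases & $\kappa=2$ for\\
\midrule
$0\le\alpha\le\frac13$ & $\gamma<2-2\alpha$ & jump from $4$ to $2$ & $\gamma>2-2\alpha$\\[2pt]
$\frac13<\alpha\le\frac12$ & $\gamma<2-2\alpha$ & jump from $4$ to $6\alpha$, then slope $-2$ & $\gamma\ge1+\alpha$\\[2pt]
$\frac12<\alpha<1$ & $\gamma\le1$ & slope $-2$, with a drop of $2-2\alpha$ at $\gamma=2\alpha$ & $\gamma\ge1+\alpha$\\[2pt]
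$\alpha\ge1$ & $\gamma\le1$ & slope $-2$ & $\gamma\ge2$\\
\bottomrule
\end{tabular}
\end{table}

The results have three consequences. First, for constant $p<\frac12$, keeping the best-scoring graphs of a pool of size $e^{o(n^2)}$ does not improve the constant $4$. Second, for $0<\alpha<1$ the triangle-free filter is far from optimal: it generates $e^{\Theta(n^2)}$ graphs per retained graph, and our filters reach the same constant with $\exp(n^\gamma)$ graphs for some $\gamma<2$. Third, for every $\alpha$, reaching that constant takes at least $\exp(n^{4/3-o(1)})$ generated graphs per retained graph.

\section{Statistical Models}

\subsection{Problem Formulation}

We use the model of~\cite[Section 5]{HSY26}, which has no ties. A comparison graph, or tournament, on $[n]$ is a skew-symmetric matrix $x$ with $x_{ij}=1$ if $i$ beats $j$ and $x_{ij}=-1$ if $j$ beats $i$. The true ranking is $1\succ\cdots\succ n$, and its graph is $G^*$. Under the unfiltered law $\mu$, the signs $X_{ij}$ with $i<j$ are independent with mean $2p$. Equivalently,
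\[
\mu(x)\propto e^{hH(x)},\qquad H(x)=\sum_{i<j}x_{ij},\qquad \tanh h=2p.
\]
Given $t\ge1$ graphs $X^1,\dots,X^t$, the majority graph $\tilde G$ equals $G^*$ if and only if $\sum_kX^k_{ij}>0$ for all $i<j$. Throughout the paper,
\begin{equation}\label{eq:assume}
0<p\le p_0<\tfrac12\quad\text{and}\quad p=n^{-\alpha+o(1)}\qquad\text{for constants $p_0$ and $\alpha\ge0$.}
\end{equation}
Thus $L\asymp p^2$. If $\alpha>0$, then $L\sim h^2\sim4p^2$.

We take $n$ sufficiently large. The letters $c,C$ denote positive constants that do not depend on $n$ or on the filter. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

\subsection{Filters}

A \emph{filter} is a function $a$ from tournaments to $[0,1]$. It retains the graph $x$ with probability $a(x)$. Its \emph{cost} and its \emph{retained law} are
\[
\log\frac1{\E_\mu a}\qquad\text{and}\qquad\nu(x)=\frac{a(x)\mu(x)}{\E_\mu a}.
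\]
A filter of cost $B$ generates on average $e^B$ graphs per retained graph, and it satisfies $\nu\le e^B\mu$. Majority vote is applied to $t$ independent samples from $\nu$.

A filter is \emph{invariant} if relabeling the vertices does not change $a(x)$. It may depend on $n$ and $p$, and there is no limit on its running time. Every filter based on cycle counts is invariant. The triangle-free filter has cost $\Theta(n^2)$, and cost at most $n^2$, because its acceptance probability lies between $(\frac12+p)^{\binom n2}$ and $n!\,(\frac12+p)^{\binom n2}$.

\section{Methods}\label{sec:methods}

\subsection{Filters from Mallows Queries}\label{sec:queries}

An invariant filter does not know the true ranking. Nevertheless, it can imitate an adaptive algorithm that has noisy access to that ranking.

A \emph{query} $(S,\beta)$ consists of a set $S\subseteq[n]$ and a strength $\beta>0$. Its answer is a linear order of $S$, encoded by $\sigma_{uv}=1$ if $u$ precedes $v$ and $\sigma_{uv}=-1$ if $v$ precedes $u$. The answer follows the Mallows law
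\[
\P(\sigma)\propto\exp\Big(\beta\sum_{i<j;\ i,j\in S}\sigma_{ij}\Big).
\]
A \emph{procedure} makes a fixed number of queries. It chooses each from the earlier answers and finitely many random choices, by a rule that commutes with relabeling.

For a transcript $\xi$ of choices and answers, let $\Theta_{uv}$ be the sum of $\beta\sigma_{uv}$ over all queries containing $u$ and $v$. A Mallows normalizing constant depends only on $|S|$ and $\beta$. Hence
\begin{equation}\label{eq:transcript}
\P(\xi)=r(\xi)\prod_{i<j}e^{\Theta_{ij}},
\end{equation}
where $r(\xi)$ is unchanged by relabeling. For a budget $B$, define
\begin{equation}\label{eq:filter}
g(x)=\sum_\xi r(\xi)\prod_{\{u,v\}}\Big(\cosh\Theta_{uv}+\frac{x_{uv}\sinh\Theta_{uv}}{2p}\Big),\qquad a(x)=\min\{1,2e^{-B}g(x)\}.
\end{equation}
Each factor is symmetric in $u$ and $v$, and is positive when $|\Theta_{uv}|\le p$. If this bound always holds, then $a$ is an invariant filter. Lemma~\ref{lem:simulate} shows that it raises the accuracy on the pairs that the procedure tends to order correctly.

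\subsection{Two Procedures}\label{sec:procedures}

\paragraph{Global procedure.}
Make the single query $([n],\,p\sqrt B/n)$.

\paragraph{Recursive procedure.}
This procedure narrows down on a few parts of the ranking, in the manner of Hoare's selection algorithm~\cite{Hoa61}. Put $\Lambda=\log^3n$ and $\beta_k=2^k\Lambda/n$. Let $k_1$ be the largest integer with $\beta_{k_1}\le p/4$, and let $K$ be the largest power of two not exceeding $p^2B/\log^8n$.

First make the query $([n],\,p^2\log n)$. Then declare $[n]$ active at level $0$. For $k=0,\dots,k_1$, treat each active set $S$ of level $k$ as follows.
\begin{enumerate}
\item Make the query $(S,\beta_k)$.
\item Place $S$ around a circle in the returned order. Cut the circle, at a uniformly random rotation, into arcs of sizes $\lfloor|S|/2\rfloor$ and $\lceil|S|/2\rceil$.
\item If $2^k<K$, make both arcs active at level $k+1$. Otherwise make one of them active, chosen by a fair coin.
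\end{enumerate}

\section{Theoretical Analyses}

\subsection{Lower Bounds}

Our first bound does not require invariance, so it applies even to filters that know the true ranking.

\begin{theorem}\label{thm:any}
Assume~\eqref{eq:assume} and fix $\epsilon>0$. For every sequence of filters of cost $o(n^2p^2)$, if $t\le(4-\epsilon)\log n/L$, then $\P[\tilde G=G^*]=o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:any}. For invariant filters much more is true. Let $\gamma_c=\max\{2\alpha,2-2\alpha\}$. For $0\le\gamma<2$ with $\gamma\ne\gamma_c$, define
\[
\kappa(\alpha,\gamma)=
\begin{cases}
4,&\gamma<\gamma_c\text{ and }\alpha\le\frac12,\\
\min\{4,\,6-2\gamma\},&\gamma<\gamma_c\text{ and }\alpha>\frac12,\\
\max\{2,\,4+2\alpha-2\gamma\},&\gamma>\gamma_c.
\end{cases}
\]
For $\gamma\ge2$, put $\kappa(\alpha,\gamma)=2$. We call $\gamma\ge0$ \emph{noncritical} unless $\gamma=\gamma_c<2$.

\begin{theorem}\label{thm:lower}
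Assume~\eqref{eq:assume}, and fix $\epsilon>0$ and a noncritical $\gamma$. For every sequence of invariant filters of cost at most $n^\gamma$, if $t\le(\kappa(\alpha,\gamma)-\epsilon)\log n/L$, then $\P[\tilde G=G^*]=o(1)$. With $2$ in place of $\kappa(\alpha,\gamma)$, this holds for invariant filters of any cost.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It identifies a rank distance $w$ below which the filter cannot raise the average bias by a constant factor. About $nw$ pairs then remain as hard as before, and they require $2\log(nw)/L$ graphs. Up to logarithmic factors, a budget $B\ge n$ leaves $w\ge n^2/B$ when $B\ll p^{-2}$, and $w\ge n/(pB)$ otherwise.

The method of~\cite{HSY26} keeps the graphs with the smallest values of a weighted count of $3$-cycles and $4$-cycles. The lower bounds carry over to selection of this kind.

\begin{corollary}\label{cor:pool}
Assume~\eqref{eq:assume}, and fix $\epsilon>0$ and a noncritical $\gamma$. Draw $M\le\exp(n^\gamma)$ independent graphs from $\mu$. Keep the $t\le M$ graphs with the smallest values of a score that is invariant under relabeling, breaking ties at random. If $t\le(\kappa(\alpha,\gamma)-\epsilon)\log n/L$, then $\P[\tilde G=G^*]=o(1)$. For constant $p$, the same holds with the constant $4$ whenever $\log M=o(n^2)$.
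\end{corollary}

The proof is in Appendix~\ref{app:pool}.

\subsection{Theoretical Guarantees}

The filters of Section~\ref{sec:methods}, together with the two cases treated in~\cite{HSY26}, attain the lower bound.

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:assume} and fix a noncritical $\gamma$. There are invariant filters of cost at most $n^\gamma$ such that, for every fixed $\epsilon>0$, if $t\ge(\kappa(\alpha,\gamma)+\epsilon)\log n/L$, then $\P[\tilde G=G^*]=1-o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The construction explains the three scales in Table~\ref{tab:phase}. Ignoring logarithms, improving the distant pairs costs $n^2p^2$. One query of the recursive procedure costs $p^{-2}$, whatever the size of its set, and this causes the jump at $\gamma=2\alpha$. Running the whole recursion takes $np$ queries and so costs $n/p$.

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the infimum of the exponents $\gamma$ at which the constant $2$ is attainable equals
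\[
\min\{2,\max\{2-2\alpha,\,1+\alpha\}\}.
\]
Its smallest value is $\frac43$, taken at $\alpha=\frac13$. The corresponding exponent for any improvement on the constant $4$ is $\max\{1,2-2\alpha\}$.

\section{Discussion and Future Directions}

In this model, the factor of two found in~\cite{HSY26} is the most that invariant filtering can give majority vote, and any constant-factor gain needs at least $\exp(n^{1-o(1)})$ generated graphs. This does not contradict the gains observed with small pools in~\cite{HSY26}. Our results are asymptotic, and all graphs here have the same noise level, whereas real prompts may differ in quality. Our constructions establish sharpness and are not proposed for practical use.

We leave the following questions open.
\begin{itemize}
\item \emph{The critical curve.} What happens inside the jump, where the cost is $n^{\gamma_c+o(1)}$?
\item \emph{Other selection rules.} We treat filters that judge each graph separately. Rules that select graphs for agreeing with one another are not covered.
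\item \emph{Other aggregators.} Our lower bounds concern edgewise majority. The same optimization can be posed for Bradley--Terry fitting and for models with ties.
\end{itemize}

\appendix
\section{Proof of Theorems}

We use the inequalities of Pinsker and Azuma--Hoeffding, and Gaussian concentration, in their standard forms~\cite{BLM13}.

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

We begin with a binomial tail bound that tolerates small changes in the means.

\begin{lemma}\label{lem:tail}
For every $\eta>0$ there are $\zeta,c>0$, depending only on $\eta$ and $p_0$, with the following property. If $Y_1,\dots,Y_t$ are independent signs whose means satisfy $\sum_k(b_k-2p)^2\le\zeta tp^2$, then
\[
\P\Big[\sum_kY_k\le0\Big]\ge c\,e^{-(1+\eta)tL/2}.
\]
\end{lemma}

\begin{proof}
It suffices to treat small $\eta$ and to obtain $1+C\eta$ in the exponent, with $C$ depending only on $p_0$. Let $\mathcal K=\{k:|b_k-2p|\le\eta\}$, so that $|\mathcal K|\ge(1-\zeta/\eta^2)t$. Define a product law $\P'$ by lowering $b_k$ by $2p(1+\eta)$ for each $k\in\mathcal K$. For small $\zeta$,
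\[
\E'\sum_kY_k\le2pt+\sqrt\zeta\,pt-2p(1+\eta)|\mathcal K|\le-\eta pt.
\]
The divergence of a sign with mean $b-d$ from a sign with mean $b$ is
\[
d^2\int_0^1\frac{1-s}{1-(b-sd)^2}\,ds,
\]
which equals $L/2$ at $b=d=2p$. Comparing integrands gives $\KL(\P'\|\P)\le(1+C\eta)tL/2$. For the event $A=\{\sum_kY_k\le0\}$, data processing yields
\[
\log\frac1{\P(A)}\le\frac{(1+C\eta)tL/2+\log2}{\P'(A)}.
\]
If $\eta^2p^2t/2\ge\log(1/\eta)$, then Hoeffding's inequality gives $\P'(A)\ge1-\eta$, and we are done.

Otherwise $tL$ is bounded in terms of $\eta$ and $p_0$, so it suffices to show $\P'(A)\ge c$. Under $\P'$, the centered sum $Y$ has variance $v\ge|\mathcal K|/2\ge\frac12$ and fourth moment at most $3v^2+4v$. H\"older's inequality gives $\E'Y_-=\frac12\E'|Y|\ge c\sqrt v$. Hence $\P'(A)\ge\P'[Y<0]\ge(\E'Y_-)^2/v\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $B$ be the cost, so that $\KL(\nu\|\mu)\le B$. Reveal the pairs $e$ one at a time, simultaneously in all $t$ graphs. Given the past, $X^1_e,\dots,X^t_e$ are independent. Call their conditional means $b_e^k$. The chain rule and Pinsker's inequality give $\sum_e\E(b^k_e-2p)^2\le2B$ for each $k$.

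Take $\zeta$ from Lemma~\ref{lem:tail} with $\eta=\epsilon/8$. Call $e$ \emph{ordinary} if $\sum_k(b_e^k-2p)^2\le\zeta tp^2$. This property is determined before $e$ is revealed. The expected number of other pairs is at most $2B/(\zeta p^2)=o(n^2)$. So at least $n^2/4$ pairs are ordinary with probability $1-o(1)$.

At an ordinary pair, the majority errs with conditional probability at least $\theta=cn^{-2+\epsilon/4}$. Therefore
\[
\one\{\text{no error so far}\}\,(1-\theta)^{-\#\{\text{ordinary pairs so far}\}}
\]
is a supermartingale. It follows that $\P[\tilde G=G^*]\le(1-\theta)^{n^2/4}+o(1)=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Call a law $\nu$ on tournaments \emph{tilted} if $\nu(x)e^{-hH(x)}$ is invariant under relabeling. The retained law of an invariant filter is tilted. For an interval $I\subseteq[n]$, let $X_I$ be the induced tournament. For $i\in I$, put $R_i=\max_J|\sum_{k\in J}X_{ik}|$, where $J$ ranges over the subintervals of $I$.

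\begin{lemma}\label{lem:sym}
Let $X$ have a tilted law, and let $I$ be an interval.
\begin{enumerate}
\item[(a)] The signs $X_{12},X_{34},\dots$ are independent with mean $2p$.
\item[(b)] The law of $X_I$ is tilted.
\item[(c)] Exchanging two labels $i,j\in I$ changes the law of $X$ by at most $2h\,\E(R_i+R_j)$ in total variation.
\item[(d)] For every realization, $\sum_{i\in I}R_i^2\le C|I|\,\|X_I\|^2\log^2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exchanging $i<j$ lowers $H$ by $2\Delta$, where $\Delta=x_{ij}+\sum_{i<k<j}(x_{ik}-x_{jk})$. For adjacent labels, $\Delta=x_{ij}$. So the joint law in (a) is proportional to $e^{h(x_{12}+x_{34}+\cdots)}$. The distance in (c) is $\E(1-e^{-2h\Delta})_+\le2h\E|\Delta|$, and $|\Delta|\le R_i+R_j$.

Each label outside $I$ lies on one side of all of $I$. Hence $H(x)-H(x_I)$ is invariant under permutations of $I$. Summing over the entries outside $x_I$ proves (b).

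Each subinterval of $I$ is a disjoint union of $O(\log n)$ dyadic subintervals. Thus $R_i^2\le C\log n\sum_{J\text{ dyadic}}(X_I\one_J)_i^2$. Sum over $i$ and use $\sum_{J\text{ dyadic}}|J|\le C|I|\log n$ to obtain (d).
\end{proof}

\paragraph{A continuous representation.}
Let $T$ be a tournament on $\ell\le n$ vertices. Let $P_T$ be the law on $y\in[0,1]^\ell$ with density proportional to
\[
\exp\Big(h\sum_{u,v:\ y_u<y_v}T_{uv}\Big).
\]
Listing the vertices in increasing order of $y$ gives the unique tilted law on the isomorphism class of $T$. Every tilted law is a mixture of these laws. The density depends only on the order of the coordinates. So the sorted values of $y$ are uniform order statistics, independent of that order.

Put $\delta=\log^{-4}n$, and write $s=T\one$ for the score vector. The next lemma shows that, under a norm condition, scores within short ranges of the order are not much larger than they would be under a uniformly random order.

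A \emph{cell of level $k$} is a dyadic subinterval of $[0,1]$ of length $2^{-k}$. Let $T^{(k)}$ be obtained from $T$ by setting $T_{uv}=0$ whenever $y_u$ and $y_v$ lie in different cells of level $k$. Put $s^{(k)}=T^{(k)}\one$.

\begin{lemma}\label{lem:scales}
If $h\|T\|\le\delta$ and $2^m\le n$, then under $P_T$,
\[
\KL(P_T\|\mathrm{Unif})\le Ch^2(\|s\|^2+\ell^2),\qquad
\E\|s^{(m)}\|^2\le C(4^{-m}\|s\|^2+2^{-m}\ell^2).
\]
\end{lemma}

\begin{proof}
Let $z_u^{(k)}$ be $1$ or $-1$ according as $y_u$ lies in the left or right half of its level-$k$ cell. Using skew-symmetry for the second identity, we have for all $k,m\ge0$
\begin{equation}\label{eq:dyadic}
2s_u^{(k+1)}=s_u^{(k)}+z_u^{(k)}(T^{(k)}z^{(k)})_u,\qquad
H_m:=\sum_{y_u<y_v}T^{(m)}_{uv}=\frac12\sum_{k\ge m}\langle z^{(k)},s^{(k)}\rangle.
\end{equation}
Reveal these signs level by level, and vertex by vertex within a level. Both $T^{(k)}$ and $s^{(k)}$ are known before $z^{(k)}$ is revealed. Let $\bar z_u^{(k)}$ be the conditional mean of $z_u^{(k)}$ given the past, and define
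\[
A_m^2=\sum_{k\ge m}\E\|s^{(k)}\|^2,\qquad V_m^2=\sum_{k\ge m}\E\|\bar z^{(k)}\|^2.
\]
The expected number of nonzero entries of $T^{(k)}$ is $\ell(\ell-1)2^{-k}$, so $A_m$ is finite.

Condition on the level-$m$ cell of each vertex. Relative to the uniform law on the product of these cells, $y$ has density proportional to $e^{hH_m}$. The normalizing constant is at least $1$, by Jensen's inequality, since $H_m$ has mean zero under that uniform law. Let $D_m<\infty$ be the expected divergence between the two laws. The chain rule, Pinsker's inequality and~\eqref{eq:dyadic} give
\[
\tfrac12V_m^2\le D_m\le h\,\E H_m=\frac h2\sum_{k\ge m}\E\langle\bar z^{(k)},s^{(k)}\rangle\le\frac h2A_mV_m.
\]
Hence $V_m\le hA_m$ and $D_m\le h^2A_m^2/2$.

Orthogonality of martingale differences gives $\E\|T^{(k)}(z^{(k)}-\bar z^{(k)})\|^2\le\ell^22^{-k}$. Also $\|T^{(k)}\|\le\|T\|$, because $T^{(k)}$ is a direct sum of principal submatrices of $T$. Apply Minkowski's inequality to the first identity in~\eqref{eq:dyadic}, over all $k\ge m$ at once:
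\[
2A_{m+1}\le A_m+\|T\|V_m+\ell\,2^{(1-m)/2}\le(1+\delta)A_m+\ell\,2^{(1-m)/2}.
\]
Since $A_0\le\|s\|+A_1$, we get $A_0\le C(\|s\|+\ell)$. This proves the bound on $D_0=\KL(P_T\|\mathrm{Unif})$. Iteration gives $A_m\le(\frac{1+\delta}2)^mA_0+C\ell\,2^{-m/2}$. Finally, $(1+\delta)^m\le2$ when $2^m\le n$.
\end{proof}

We next bound the bias on nearby pairs, with the exact leading constant. Let $\lambda$ be the power of two in $(\frac1{2\log n},\frac1{\log n}]$. For $x,x'\in[0,1]$, put
\[
\varphi(x,x')=\tfrac12\,\one\{0<x'-x<\lambda\}\big(\one\{x<1-\lambda\}+\one\{x'>\lambda\}\big).
\]
Then $0\le\varphi\le1$ and $\iint\varphi=\lambda(1-\lambda)$.

\begin{lemma}\label{lem:window}
If $h\|T\|\le\delta$, then under $P_T$,
\[
\E\sum_{u\ne v}\varphi(y_u,y_v)T_{uv}\le h\lambda(1-\lambda)\ell(\ell-1)+Ch\big(\lambda^{3/2}(\|s\|^2+\ell^2)+\lambda^{-1/2}\ell\big).
\]
\end{lemma}

\begin{proof}
For $0\le x\le1-\lambda$, let $J_x=[x,x+\lambda)$ and $W_u(x)=\sum_vT_{uv}\one\{y_v\in J_x\}$. The function $W_u$ does not depend on $y_u$. Let $\Phi_u$ be the conditional density of $y_u$ given the other coordinates. Then $\Phi_u(x+\lambda)=\Phi_u(x)e^{-2hW_u(x)}$ for almost every $x$. Put $\Psi_u(x)=\frac12(\Phi_u(x)+\Phi_u(x+\lambda))$. With all integrals over $[0,1-\lambda]$, the expectation in the lemma equals
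\begin{equation}\label{eq:shift}
\frac12\sum_u\E\int\big(\Phi_u(x)-\Phi_u(x+\lambda)\big)W_u(x)\,dx
=\sum_u\E\int\Psi_uW_u\tanh(hW_u)
\le h\sum_u\E\int\Psi_uW_u^2.
\end{equation}

We split $W_u$ into a martingale and a remainder. Choose $r$ with $n^4\le2^r<2n^4$, and write $\hat x=2^{-r}\lfloor2^rx\rfloor$. Let $f_v$ be the conditional density of $y_v$ given $y_1,\dots,y_{v-1}$, and let $f_v(J)$ be its integral over $J$. Define
\[
N_u(x)=\sum_vT_{uv}\big(\one\{y_v\in J_{\hat x}\}-f_v(J_{\hat x})\big).
\]

\emph{The remainder.}
Let $\bar f(J)$ be the vector with entries $f_v(J)-|J|$. Let $\vartheta$ be the largest number of points in one cell of level $r$. Then
\[
|W_u(x)-N_u(x)|\le\lambda|s_u|+|(T\bar f(J_{\hat x}))_u|+2\vartheta,
\qquad \E\vartheta^2\le1+\ell^42^{-r}\le2.
\]
Each $J_{\hat x}$ is a disjoint union of at most $2r$ cells of levels $1,\dots,r$. At any one level, $\sum_J\bar f_v(J)^2\le\|f_v-1\|_1^2$. Therefore
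\[
\sum_u\sup_x(T\bar f(J_{\hat x}))_u^2\le2r^2\|T\|^2\sum_v\|f_v-1\|_1^2.
\]
The last sum has expectation at most $2\KL(P_T\|\mathrm{Unif})$. By Lemma~\ref{lem:scales}, together with $r\delta\le\lambda$ and $\int\Psi_u\le1$,
\begin{equation}\label{eq:remainder}
\sum_u\E\int\Psi_u(W_u-N_u)^2\le C\lambda^2(\|s\|^2+\ell^2)+C\ell.
\end{equation}

\emph{The martingale.}
The expected number of points in $J_{\hat x}$ is $\lambda\ell$. Orthogonality thus gives $\sum_u\E N_u(x)^2\le\lambda\ell(\ell-1)$ for every $x$. By Azuma--Hoeffding and a union bound over $u$ and $\hat x$, we have $\sup_{u,x}N_u(x)^2\le5\ell\log n$ except with probability $4n^{-5}$. In all cases $|N_u(x)|\le\ell$.

Define $R_u$ as before, for $T$ listed in the order of $y$. The oscillation of $\log\Phi_u$ is at most $2hR_u$. Hence $\Phi_u\ge e^{-2hR_u}$ and $\|\Phi_u-1\|_1\le\min\{2,4hR_u\}$. Lemma~\ref{lem:sym}(d) then gives $\sum_u\|\Phi_u-1\|_1\le C\delta\ell\log n$ for every realization. Since
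\[
\int\Psi_uN_u^2\le\int N_u^2+\|\Phi_u-1\|_1\sup_xN_u(x)^2
\]
and $\delta\log^2n\le4\lambda^2$, we obtain
\begin{equation}\label{eq:martingale}
\sum_u\E\int\Psi_uN_u^2\le\lambda(1-\lambda)\ell(\ell-1)+C\lambda^2\ell^2+C\ell.
\end{equation}
To finish, insert $W_u^2\le(1+\sqrt\lambda)N_u^2+2\lambda^{-1/2}(W_u-N_u)^2$ into~\eqref{eq:shift}, and apply~\eqref{eq:remainder} and~\eqref{eq:martingale}.
\end{proof}

The cost of the filter enters through a standard norm estimate. For an interval $I$ of length $\ell$ with $p^2\ell\le1$,
\begin{equation}\label{eq:norm}
\E_\mu\exp(c\|X_I\|^2)\le e^{C\ell}.
\end{equation}
Indeed, $\|\E_\mu X_I\|\le2p\ell\le2\sqrt\ell$. The norm of $X_I-\E_\mu X_I$ is at most twice the maximum of its bilinear form over pairs from a $\frac14$-net of the sphere of size at most $9^\ell$. Each such form is subgaussian with an absolute constant. Summing over the pairs gives~\eqref{eq:norm}.

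\begin{proposition}\label{prop:weights}
Let $\nu\le e^B\mu$ be tilted, with $B\ge n$. Let $\ell\le n$ satisfy $p^2\ell\le1$ and $w:=n\ell/B\ge\log^3n$. Fix $\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$, called blocks, and suppose that $h\|X_I\|\le\delta$ holds $\nu$-almost surely for each block $I$. Then there are deterministic weights $\omega_e\in[0,1]$, supported on pairs $e=(i,j)$ with $i<j$ in a common block, such that
\[
\Omega:=\sum_e\omega_e\asymp\lambda nw,\qquad
\max_i\sum_{e\ni i}\omega_e\le2\lambda w,\qquad
\sum_e\omega_e\,\E_\nu X_e\le(1+o(1))h\Omega.
\]
\end{proposition}

\begin{proof}
Choose $m$ with $B/n\le2^m<2B/n$. Then $w/2<\ell2^{-m}\le w$ and $2^m\le n$. Define $\varphi_m(x,x')$ to be zero when $x$ and $x'$ lie in different cells of level $m$. Within a cell, let it be $\varphi$ after rescaling the cell to $[0,1]$.

Let $U_1<\dots<U_\ell$ be uniform order statistics. Give the pair formed by the $i$th and $j$th labels of a block the weight $\E\varphi_m(U_i,U_j)$. Then
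\[
\Omega=\lfloor n/\ell\rfloor\,\ell(\ell-1)2^{-m}\lambda(1-\lambda)\asymp\lambda nw.
\]
Since $U_{i+k}-U_i$ has the law of $U_k$, the total weight at one label is at most $2\sum_k\P[U_k<\lambda2^{-m}]=2\ell\lambda2^{-m}\le2\lambda w$.

By Lemma~\ref{lem:sym}(b), we may generate $X_I$ by drawing a tournament $T$ and then $y\sim P_T$. The sorted values are independent of the order, so
\[
\sum_{e\subseteq I}\omega_e\E X_e=\E\sum_{u\ne v}\varphi_m(y_u,y_v)T_{uv}.
\]
Condition on $T$ and on the level-$m$ cell of every vertex. The rescaled coordinates in a cell then have law $P_{T'}$, where $T'$ is the subtournament in that cell. As $\|T'\|\le\|T\|$, Lemma~\ref{lem:window} applies to each cell.

The cell sizes $\ell'$ satisfy $\E\sum\ell'(\ell'-1)=\ell(\ell-1)2^{-m}$, and hence $\E\sum\ell'^2\le2\ell w$. The squared score norms of the cells add up to $\|s^{(m)}\|^2$. Using Lemma~\ref{lem:scales} and $\|s\|^2\le\ell\|X_I\|^2$, and summing over blocks, we get
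\[
\sum_e\omega_e\E X_e\le h\Omega+Ch\Big(\lambda^{3/2}\Big(4^{-m}\ell\,\E\sum_I\|X_I\|^2+nw\Big)+\lambda^{-1/2}n\Big).
\]
The blocks are independent under $\mu$. By Jensen's inequality and~\eqref{eq:norm},
\[
\exp\Big(c\,\E_\nu\sum_I\|X_I\|^2\Big)\le e^B\,\E_\mu\exp\Big(c\sum_I\|X_I\|^2\Big)\le e^{B+Cn}.
\]
Thus $4^{-m}\ell\,\E_\nu\sum_I\|X_I\|^2\le Cnw$. The total error is at most $Ch(\lambda^{3/2}nw+\lambda^{-1/2}n)=o(h\Omega)$.
\end{proof}

It remains to pass from small biases to an error of the majority, although the edges may be dependent. We use the following case of~\cite[Proposition 2.1]{CCK17}. Let $Y^1,\dots,Y^t$ be i.i.d.\ centered vectors in $\mathbb R^d$, with $d\ge3$ and $t\ge4$, whose entries are bounded by $2$ in absolute value and have variance at least $\frac12$. If $Z$ is a centered Gaussian vector with the same covariance, then
\begin{equation}\label{eq:cck}
\sup_x\Big|\P\Big[\max_e\frac1{\sqrt t}\sum_kY_e^k\le x\Big]-\P\big[\max_eZ_e\le x\big]\Big|\le C\Big(\frac{\log^7(dt)}t\Big)^{1/6}.
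\end{equation}

\begin{proposition}\label{prop:fail}
Assume $\alpha>0$ and the hypotheses of Proposition~\ref{prop:weights}. If $\log n\le tL\le(2-\eta)\log(nw)$ for a constant $\eta>0$, then $\P[\tilde G=G^*]=o(1)$.
\end{proposition}

\begin{proof}
Write $b_e=\E_\nu X_e$, $x_0=\sqrt{(2-\eta/2)\log(nw)}$ and $\theta=x_0/\sqrt t$. If some $b_e\le-\theta$, then Hoeffding's inequality bounds the success probability by $e^{-x_0^2/2}=o(1)$. So assume $b_e>-\theta$ for all $e$.

\emph{A set of hard pairs.}
Since $h^2\sim L$, the weighted average of the $b_e$ is at most $(1-c)\theta$. By Markov's inequality for $b_e+\theta$, the pairs with $b_e\le\theta$ have total weight at least $c\Omega/2$.

Define $R_i$ within the block of $i$, and call $i$ \emph{bad} if $h\E R_i>1/\log n$. Lemma~\ref{lem:sym}(d) shows that there are at most $Cn\delta^2\log^4n=o(n)$ bad labels. The pairs that touch them have weight $o(\Omega)$, and we discard these pairs.

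Next color each label red or blue at random, and keep a pair $(i,j)$ only if $i$ is red and $j$ is blue. Some coloring keeps at least a quarter of the remaining weight. We obtain a set $F$ of weight $\Omega_F\asymp\lambda nw$, with $b_e\le\theta$ for all $e\in F$.

\emph{Covariances.}
By Lemma~\ref{lem:sym}(c), exchanging the endpoints of $e\in F$ changes the law of $X$ by at most $4/\log n$. This exchange reverses $X_e$ and preserves $X_f$ for every $f$ disjoint from $e$. Hence $b_e=o(1)$ and $\E X_eX_f=o(1)$, uniformly.

If distinct $e,f\in F$ share a label $i$, the coloring ensures that $X_eX_f=X_{ij}X_{ik}$, where $j$ and $k$ are their other endpoints. The three signs $X_{ij}X_{ik}$, $X_{ji}X_{jk}$ and $X_{ki}X_{kj}$ have product $-1$, so their sum is at most $1$. Exchanging labels shows that their means differ by $o(1)$. Thus $\E X_eX_f\le\frac13+o(1)$.

\emph{The maximum.}
Let $(Z_e)_{e\in F}$ be centered Gaussian with the covariance of $(X_e)_{e\in F}$. Its variances are $1-o(1)$. Let $Z'_e$ be $Z_e$ scaled to unit variance, and put
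\[
x_1=\sqrt{2\log\Omega_F},\qquad Q=\sum_{e\in F}\omega_e\one\{Z_e'\ge x_1\}.
\]
Then $\E Q\ge c/x_1$. Two standard Gaussians with correlation at most $\rho\ge0$ both exceed $x_1$ with probability at most $e^{-x_1^2/(1+\rho)}=\Omega_F^{-2/(1+\rho)}$. Separating equal, intersecting and disjoint pairs gives
\[
\E Q^2\le1+4\lambda w\,\Omega_F\cdot\Omega_F^{-3/2+o(1)}+\Omega_F^2\cdot\Omega_F^{-2+o(1)}\le n^{o(1)}.
\]
The last step uses $(\lambda w)^2\le C\Omega_F$, which holds because $w\le n$. Therefore $\P[\max_eZ_e'\ge x_1]\ge(\E Q)^2/\E Q^2\ge n^{-o(1)}$.

By Gaussian concentration, the median of $\max_eZ'_e$ is at least $x_1-o(\sqrt{\log n})$. Since $x_1^2\sim2\log(nw)$, a second application shows that $\max_eZ_e>x_0$ with probability $1-o(1)$.

Now $t\ge n^{2\alpha-o(1)}$, so the right side of~\eqref{eq:cck} is $o(1)$ for $Y_e^k=b_e-X_e^k$. With probability $1-o(1)$, some $e\in F$ therefore has $\sum_kX_e^k<tb_e-x_0\sqrt t\le0$.
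\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:tail} and~\ref{lem:sym}(a) give, for every invariant filter and every fixed $\eta>0$,
\[
\P[\tilde G=G^*]\le\big(1-ce^{-(1+\eta)tL/2}\big)^{\lfloor n/2\rfloor}.
\]
With $\eta=\epsilon/4$, this is $o(1)$ when $tL\le(2-\epsilon)\log n$. This proves the last assertion, and lets us assume $\kappa>2$ and $tL\ge\log n$. If $\gamma<2-2\alpha$, then Theorem~\ref{thm:any} applies. Two cases remain.

\emph{Case 1: $\alpha>\frac12$ and $\gamma<\min\{2\alpha,2\}$.}
Put $\ell=n$ and $B=2\max\{n,n^\gamma\}$. By~\eqref{eq:norm} and $\nu\le e^{B/2}\mu$, there is a constant $C_1$ with $\nu(\|X\|^2>C_1B)\le e^{-n}$. Condition $\nu$ on $\|X\|^2\le C_1B$. This event is invariant under relabeling, so the new law is tilted. It is at most $e^B\mu$, and the success probability changes by at most $te^{-n}=o(1)$. Since $\max\{1,\gamma\}<2\alpha$, we have $h\sqrt{C_1B}\le\delta$. The hypotheses of Proposition~\ref{prop:weights} therefore hold with $w=\frac12n^{2-\max\{1,\gamma\}}$.

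\emph{Case 2: $\gamma_c<\gamma<1+\alpha$.}
Here $\frac13<\alpha<1$ and $\gamma>1$. Put $\ell=\lfloor\delta/h\rfloor=n^{\alpha+o(1)}$ and $B=n^\gamma$. The bound $\|X_I\|\le\ell$ always holds. So the hypotheses of Proposition~\ref{prop:weights} hold with $w=n^{1+\alpha-\gamma+o(1)}$.

In both cases $2\log(nw)=(\kappa+o(1))\log n$. As $\kappa\le4$, we have $tL\le(2-\epsilon/4)\log(nw)$. Proposition~\ref{prop:fail} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pool}}\label{app:pool}

If $M=t$, there is no filtering, and the theorems apply with cost zero. Otherwise let $\mathrm{sc}$ be the score. Attach to each graph $X$ the value
\[
V=\mu\{x:\mathrm{sc}(x)<\mathrm{sc}(X)\}+U\,\mu\{x:\mathrm{sc}(x)=\mathrm{sc}(X)\},
\]
where $U$ is an independent uniform variable. These values are independent and uniform on $[0,1]$, and we keep the graphs with the $t$ smallest values.

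Condition on the $(t+1)$st smallest value being $v$. The retained graphs, in random order, are then independent with law $\mu(\cdot\mid V<v)$. This is the retained law of the invariant filter $a(x)=\P[V<v\mid X=x]$, whose cost is $\log(1/v)$. A union bound gives $v\ge1/(nM)$ except with probability $1/n$.

The cost is therefore at most $\log(nM)\le n^{\gamma'}$ for any fixed $\gamma'>\gamma$. The bound of Theorem~\ref{thm:lower} is uniform over filters, since it holds for every sequence of them. Also $\kappa(\alpha,\cdot)$ is right-continuous at noncritical points. Taking $\gamma'$ close to $\gamma$ proves the first assertion. The second follows in the same way from Theorem~\ref{thm:any}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Consider a query $(S,\beta)$ and put $q=e^{-2\beta}$. Suppose that the true ranks of $i<j$ within $S$ differ by $d$. By~\cite[Proposition 5]{HSY26}, after rearranging,
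\begin{equation}\label{eq:pair}
\pi_d:=\P[\sigma_{ij}=1]=\frac{d+1}{1-q^{d+1}}-\frac d{1-q^d}.
\end{equation}

\begin{lemma}\label{lem:mallows}
Let $0<\beta\le1$.
\begin{enumerate}
\item[(a)] $1-\E e^{-2\beta\sigma_{ij}}\ge c\beta\min\{1,\beta(d-1)\}$.
\item[(b)] With probability at least $1-n^{-3}$, every element of $S$ is placed within $3\log n/\beta$ positions of its true rank in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(x)=x\coth x$. Formula~\eqref{eq:pair} reads $2\pi_d-1=\int_d^{d+1}\psi'(\beta s)\,ds$. The function $\psi''(x)=2(x\coth x-1)/\sinh^2x$ is positive, and is bounded away from zero on $[0,3]$. Hence $\pi_d-\pi_1\ge c\min\{1,\beta(d-1)\}$. Since $\pi_1=1/(1+q)$,
\[
1-\E e^{-2\beta\sigma_{ij}}=(\pi_d-\pi_1)(q^{-1}-q)\ge4\beta(\pi_d-\pi_1).
\]
This proves (a).

If $d\ge3\log n/\beta$, then~\eqref{eq:pair} gives $1-\pi_d\le dq^d/(1-q^d)\le2n^{-5}$. With probability at least $1-n^{-3}$, no such pair is inverted. This implies (b).
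\end{proof}

For a procedure and a pair $i<j$, define
\[
\Gamma_{ij}=\E\sum_{\text{queries }(S,\beta):\ \{i,\dots,j\}\subseteq S}\beta\min\{1,\beta(j-i-1)\}.
\]

\begin{lemma}\label{lem:simulate}
Let $p\le\frac1{10}$ and $B\ge n$. Suppose that, in every transcript, the strengths of the queries containing any given pair sum to at most $p$, and that $\sum_{i<j}\Theta_{ij}^2\le p^2B$. Then the invariant filter~\eqref{eq:filter} has cost at most $B$, and
\[
\E_\nu X_{ij}\ge2p+\frac cp\,\Gamma_{ij}-4e^{-B/2}\qquad\text{for all }i<j.
\]
\end{lemma}

\begin{proof}
For $x=\pm1$, direct expansion gives
\[
\frac{1+2px}2\Big(\cosh\Theta+\frac{x\sinh\Theta}{2p}\Big)=e^\Theta\,\frac{1+x\,b(\Theta)}2,
\qquad b(\Theta)=2p+\frac{1-4p^2}{4p}\big(1-e^{-2\Theta}\big).
\]
By~\eqref{eq:transcript}, $g\mu$ is therefore a probability law with the following description. Run the procedure, and then draw the $X_{ij}$, $i<j$, independently with means $b(\Theta_{ij})$.

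Since $|\Theta_{ij}|\le p\le\frac1{10}$, convexity gives
\[
\E_\mu g^2\le\max_\xi\prod_{i<j}\Big(1+\frac{(b(\Theta_{ij})-2p)^2}{1-4p^2}\Big)
\le\max_\xi\exp\Big(\sum_{i<j}\frac{\Theta_{ij}^2}{2p^2}\Big)\le e^{B/2}.
\]
Thus $\E_\mu(g-e^B/2)_+\le2e^{-B/2}$. It follows that $\E_\mu a\ge2e^{-B}(1-2e^{-B/2})\ge e^{-B}$. It also follows that $\nu$ is within $2e^{-B/2}$ of $g\mu$ in total variation.

It remains to show that $1-\E e^{-2\Theta_{ij}}\ge c\,\Gamma_{ij}$. Telescope the left side over the queries. A query containing $i$ and $j$ contributes the expectation of
\[
e^{-2\Theta'}\big(1-\E[e^{-2\beta\sigma_{ij}}\mid\text{past},S,\beta]\big),
\]
where $\Theta'$ is the part of $\Theta_{ij}$ due to earlier queries. We have $e^{-2\Theta'}\ge e^{-2p}$, and every contribution is nonnegative by Lemma~\ref{lem:mallows}(a). If $\{i,\dots,j\}\subseteq S$, the ranks of $i$ and $j$ in $S$ differ by $j-i$. The same lemma then gives the corresponding term of $\Gamma_{ij}$, up to a constant factor.
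\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\kappa=4$, accept every graph. Then $t\ge(4+\epsilon)\log n/L$ suffices by~\cite[Theorem 1]{HSY26}. If $\gamma\ge2$, use the triangle-free filter. Then $t\ge(2+\epsilon)\log n/L$ suffices by~\cite[Theorem 2]{HSY26}.

In all other cases, $\alpha>0$ and $\max\{1,2-2\alpha\}<\gamma<2$. Put $B=n^\gamma$. We will verify the hypotheses of Lemma~\ref{lem:simulate} and find $w\ge1$ such that
\begin{equation}\label{eq:goal}
nw=n^{\kappa/2+o(1)},\qquad\Gamma_{ij}\ge cp^2\log n\quad\text{whenever }j-i\ge w.
\end{equation}
This suffices. Indeed, every pair then has mean at least $(2-o(1))p$, and all but at most $nw$ pairs have mean at least $4p$. Hoeffding's inequality and $L\sim4p^2$ give
\[
\P[\tilde G\ne G^*]\le nw\,e^{-(1-o(1))tL/2}+n^2e^{-(2-o(1))tL}=o(1).
\]
Below we write $d=j-i$.

\emph{Case 1: $\gamma<2\alpha$.}
Use the global procedure. Its strength $\beta=p\sqrt B/n$ is at most $p$, and $\binom n2\beta^2\le p^2B$. Moreover,
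\[
\frac{\Gamma_{ij}}{p^2}=\min\Big\{\frac{\sqrt B}{np},\ \frac{B(d-1)}{n^2}\Big\}.
\]
The first term grows polynomially because $\gamma>2-2\alpha$. So~\eqref{eq:goal} holds with $w=n^2\log n/B$ and $\kappa=6-2\gamma$.

\emph{Case 2: $\gamma>2\alpha$.}
Use the recursive procedure. Here $\alpha<1$, so $k_1\ge0$. Also $K\ge\max\{1,np^2\}$, since $\gamma>\max\{2\alpha,1\}$. At level $k$ there are $\min\{2^k,K\}$ disjoint active sets, each of size within $1$ of $n/2^k$.

The total strength on any pair is at most $p^2\log n+2\beta_{k_1}\le p$. If $k$ is the last level at which a pair is queried, then $|\Theta_{ij}|\le p^2\log n+2\beta_k$. Consequently,
\[
\sum_{i<j}\Theta_{ij}^2\le n^2p^4\log^2n+C\sum_{k\le k_1}K\Big(\frac n{2^k}\Big)^2\beta_k^2
\le n^2p^4\log^2n+CK\log^7n\le p^2B.
\]
So Lemma~\ref{lem:simulate} applies.

Set $w=\max\{\log n,\,np/K\}$. Then $w=n^{\max\{0,1+\alpha-\gamma\}+o(1)}$, as~\eqref{eq:goal} requires. If $d>p^{-2}$, the initial query already gives $\Gamma_{ij}\ge p^2\log n$. Suppose now that $w\le d\le p^{-2}$, and let $J=\{i,\dots,j\}$.

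Suppose that $J$ lies in an active set $S$ at level $m$. On the event of Lemma~\ref{lem:mallows}(b), the positions of $J$ span at most $d+6\log n/\beta_m$ gaps. Each of the two cuts is uniform among the $|S|\ge n/2^{m+1}$ gaps of the circle. Hence $J$ is split with conditional probability at most
\[
\frac{4d\,2^m}n+\frac{24\log n}\Lambda+n^{-3}.
\]
Let $k$ be the largest element of $\{0,\dots,k_1\}$ with $2^k\le\max\{1,n/(16d)\}$. The displayed bounds sum to at most $\frac14+o(1)$ over $m<k$. Taking the fair coins into account, $J$ lies in an active set at level $k$ with probability at least $\frac12\min\{1,K/2^k\}$.

The choice of $k$ gives $\beta_k\ge\min\{p/8,\Lambda/(32d)\}$, and hence $\min\{1,\beta_k(d-1)\}\ge c\min\{1,pd\}$. Since $\beta_kK/2^k=K\Lambda/n$,
\begin{align*}
\frac{\Gamma_{ij}}{p^2}
&\ge c\min\{1,pd\}\cdot\min\Big\{\frac1p,\ \frac\Lambda{dp^2},\ \frac{K\Lambda}{np^2}\Big\}\\
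&=c\min\Big\{\frac1p,\ d,\ \frac\Lambda{dp^2},\ \frac\Lambda p,\ \frac{K\Lambda}{np^2},\ \frac{K\Lambda d}{np}\Big\}.
\end{align*}
Each of the six terms is at least $\log n$, because $\alpha>0$, $w\le d\le p^{-2}$ and $K\ge np^2$. This proves~\eqref{eq:goal}.
\end{proof}

\end{document}
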